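# A Short Analysis of Noise-Adaptive Confidence Sets for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Jun and Kim (2024) introduced LOFAV, an optimistic linear bandit algorithm whose regret is $\tilde O\big(d\sqrt{R^2+\sum_t\sigma_t^2}+dB\big)$ when the noise is bounded by $R$, its variances $\sigma_t^2$ are unknown, and the mean rewards are bounded by $B$. We give a short, self-contained proof of this theorem that leaves the algorithm and its constants unchanged. First, one scalar process controls the estimation error, and one induction shows that the confidence radius stays ahead of it. Second, the radius is bounded along every sample path by solving a quadratic inequality. Third, each round's regret is charged to an elliptical potential. The proof needs no portfolio regret bound, clipped martingale, peeling, or potential count lemma. The same tools give the guarantees of LOSAN, their algorithm for sub-Gaussian noise.

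## 1 Introduction

A linear bandit is played over rounds $t=1,2,\dots,n$. In round $t$, the learner picks an arm $x_t$ from a set $\mathcal X_t\subset\mathbb R^d$ and receives
$$y_t=\langle x_t,\theta^*\rangle+\eta_t .$$
The parameter $\theta^*$ is unknown, and $\eta_t$ has mean zero given $\mathcal F_{t-1}=\sigma(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$. Performance is measured by the regret
$$\mathrm{Reg}_n=\sum_{t=1}^n\mathrm{reg}_t,\qquad \mathrm{reg}_t=\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle .$$
Jun and Kim (2024) showed in two setups that optimistic algorithms can adapt to the size of the noise.

In the first setup, the noise is sub-Gaussian and its parameter may be overestimated. Their algorithm LOSAN pays for the overestimate only in a term of order $\sqrt{dn}$. We treat this result in Section 2.

In the second setup, the noise is bounded and its conditional variances are unknown. The regret bound of LOFAV in this setup (their Theorem 3.2) is our main subject, and we treat it in Section 3. The original proof has three stages, and we replace each of them.

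| Stage | Jun and Kim (2024) | This paper |
|---|---|---|
| Validity | Universal portfolio regret, a reduction to coin betting, clipping, a union bound over scales, and an induction | An elementary scalar lemma and an induction |
| Width | Two further martingale lemmas for the residuals, a second induction, and an iterated-logarithm lemma | A telescoping sum and a quadratic inequality |
| Regret | Peeling by the size of the regret and the elliptical potential count lemma | One inequality per round |

Both proofs also use two standard scalar tail bounds, which we prove. Our argument avoids a step of the original that we could not justify (see Section 3), and its total failure probability is $\delta$ with no hidden constant. Section 4 covers related work, and the appendices contain the proofs.

**Preliminaries.** Arms satisfy $\|x\|\le1$, and the learner knows $S>0$ with $\|\theta^*\|\le S$. Let $B=\sup_t\max_{x\in\mathcal X_t}|\langle x,\theta^*\rangle|$ and $\delta\in(0,1)$. We write $\|x\|_A^2=x^\top Ax$, use $\wedge$ and $\vee$ for minimum and maximum, and use $\lesssim$ for inequality up to an absolute constant. A quantity with index $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable.

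We quote two facts from probability.

- *Ville's inequality.* A nonnegative supermartingale with constant initial value $M_0>0$ ever reaches $M_0/\delta$ with probability at most $\delta$.
- *Hoeffding's lemma.* A centered random variable in $[-1,1]$ is $1$-sub-Gaussian. Here $X$ is $\sigma^2$-sub-Gaussian if $\mathbb Ee^{aX}\le e^{a^2\sigma^2/2}$ for all real $a$.

Both algorithms run weighted ridge regression with parameters $\rho\in(0,1]$ and $\lambda>0$. Starting from $\Sigma_0=\lambda I$, set
$$w_t=1\wedge\frac{\rho}{\|x_t\|_{\Sigma_{t-1}^{-1}}},\qquad z_t=w_tx_t,\qquad \Sigma_t=\Sigma_{t-1}+z_tz_t^\top .$$
The estimator $\hat\theta_t$ minimizes $J_t(\theta)=\frac12\sum_{s\le t}(z_s^\top\theta-w_sy_s)^2+\frac\lambda2\|\theta\|^2$. The weighted noise, prediction error and observed residual are
$$\nu_t=w_t\eta_t,\qquad r_t=z_t^\top(\hat\theta_{t-1}-\theta^*),\qquad \varepsilon_t=w_ty_t-z_t^\top\hat\theta_{t-1}=\nu_t-r_t .$$
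Finally, define
$$g_t=\|z_t\|^2_{\Sigma_{t-1}^{-1}}=\rho^2\wedge\|x_t\|^2_{\Sigma_{t-1}^{-1}},\qquad D_t^2=\|z_t\|^2_{\Sigma_t^{-1}},$$
$$E_t=\|\hat\theta_t-\theta^*\|^2_{\Sigma_t},\qquad \Lambda_t=\ln\frac{\det\Sigma_t}{\det\Sigma_0}.$$
The quantities $w_t$, $r_t$, $g_t$ and $D_t$ are predictable.

## 2 Semi-Adaptation under Sub-Gaussian Noise

**Assumption 1.** Given $\mathcal F_{t-1}$, the noise $\eta_t$ is $\sigma_*^2$-sub-Gaussian. The learner knows some $\sigma_0>0$ with $\sigma_0\ge\sigma_*$.

Our starting point in both setups is the effect of one observation on the error (Lemma C.1):
$$E_t-E_{t-1}\;=\;\nu_t^2-\frac{\varepsilon_t^2}{1+g_t}\;=\;D_t^2\varepsilon_t^2+2r_t\nu_t-r_t^2. \tag{1}$$
Summing (1) bounds the error by the residuals, which gives validity. Since $E_t\ge0$, the same sum bounds the residuals by the noise, which gives the width.

**The confidence set.** Take $\rho=1$ and define
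$$\mathcal C_t^{\rm semi}=\{\theta:\|\theta-\hat\theta_t\|^2_{\Sigma_t}\le2\gamma_t\},\qquad 2\gamma_t=\lambda S^2+\sum_{s\le t}D_s^2\varepsilon_s^2+2\sigma_0^2\ln\frac1\delta .$$

**Theorem 2.1.** *Under Assumption 1, with probability at least $1-\delta$, we have $\theta^*\in\mathcal C^{\rm semi}_t$ for all $t\ge0$.*

**The bandit algorithm.** LOSAN pulls an arm $x\in\mathcal X_t$ that maximizes $\max_{\theta\in\mathcal C^{\rm semi}_{t-1}}\langle x,\theta\rangle$.

**Theorem 2.2.** *Let $\lambda=\sigma_0^2/S^2$ and $\kappa_n=\ln(1+n/(d\lambda))$. Under Assumption 1, with probability at least $1-3\delta$, LOSAN satisfies, for all $n\ge1$,*
$$\mathrm{Reg}_n\lesssim\sigma_*d\kappa_n\sqrt n+\sigma_0\sqrt{dn\kappa_n\ln(1/\delta)}+dB\kappa_n .$$

## 3 Full Adaptation under Bounded Noise

**Assumption 2.** The learner knows $R>0$ such that $|\eta_t|\le R$ almost surely for all $t$.

The variances $\sigma_t^2=\mathbb E[\eta_t^2\mid\mathcal F_{t-1}]$ may depend arbitrarily on the history and on the chosen arm.

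**The confidence set.** There are $L$ levels. Level $\ell\in\{1,\dots,L\}$ runs the regression with $\rho=2^{-\ell}$ and $\lambda=\rho^2R^2/S^2$. We display the index $\ell$ only when comparing levels. Let $\bar\theta_t$ minimize
$$K_t(\theta)=J_t(\theta)+\frac12\sum_{s\le t}\big(z_s^\top(\theta-\hat\theta_{s-1})\big)^2,$$
whose Hessian is $\bar\Sigma_t=\lambda I+2\sum_{s\le t}z_sz_s^\top$. Put $\beta_0=\lambda S^2/2$ and $\bar\beta_t=\max_{0\le s\le t}\beta_s$. For $t\ge1$, define
$$\hat V_t=\sum_{s\le t}\varepsilon_s^2+2R^2\ln\frac{2L}\delta,\qquad k_t=1\vee\Big\lceil\log_2\sqrt{\bar\beta_{t-1}/\beta_0}\Big\rceil,$$
$$\xi_t=\ln\frac{6.8\,L\sqrt{\pi(t+1)}\;k_t\ln^2(1+k_t)}{\delta},$$
$$\beta_t=J_t(\hat\theta_t)-K_t(\bar\theta_t)+\beta_0+\frac12\sum_{s\le t}D_s^2\varepsilon_s^2+2\rho\sqrt{\bar\beta_{t-1}\hat V_t\xi_t}+2^{k_t}\rho R\sqrt{2\beta_0}\,\xi_t .$$
This is exactly the radius of Jun and Kim, whose weighted loss at $\hat\theta_{s-1}$ is our $\varepsilon_s^2/2$. The confidence set is
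$$\mathcal C_t^{\rm full}=\bigcap_{\ell=1}^L\mathcal C_{t,\ell},\qquad \mathcal C_{t,\ell}=\big\{\theta:\|\theta-\bar\theta_{t,\ell}\|^2_{\bar\Sigma_{t,\ell}}\le2\beta_{t,\ell}\big\}.$$

**Theorem 3.1.** *Under Assumption 2, with probability at least $1-5\delta/6$, we have $\theta^*\in\mathcal C_t^{\rm full}$ for all $t\ge0$.*

To see the idea, take $R=1$ and consider
$$H_t^2=1+\sum_{s\le t}\big(2r_s\nu_s/\rho^2+\nu_s^2\big).$$
Identity (1) gives $E_t\le\rho^2H_t^2$, and hence $|r_t|\le\rho^2H_{t-1}$. Thus $H_t$ evolves like the length of a martingale with steps of length $|\nu_t|$. This holds on every sample path, so nothing needs to be clipped. Once $H_t$ is concentrated, an induction gives
$$2\beta_t\;\ge\;\|\theta^*-\bar\theta_t\|^2_{\bar\Sigma_t}+\rho^2H_t^2\qquad(t\ge1). \tag{2}$$
The first term on the right gives validity, and the second carries the induction forward.

Inequality (2) also removes a difficulty in the original argument. The proof of Theorem B.1 of Jun and Kim uses Cauchy–Schwarz to bound $|r_s|$ by the error of $\bar\theta_{s-1}$, although $r_s$ is defined through $\hat\theta_{s-1}$. Inequality (2) controls both estimators at once.

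**The bandit algorithm.** LOFAV pulls an arm that maximizes an index $U_t(x)$. Its original description gives two expressions for this index,
$$\max_{\theta\in\mathcal C^{\rm full}_{t-1}}\langle x,\theta\rangle\qquad\text{and}\qquad\min_\ell\max_{\theta\in\mathcal C_{t-1,\ell}}\langle x,\theta\rangle .$$
The first can be smaller than the second, and our proof covers both. If an empty set leaves the index undefined, any arm may be pulled.

**Theorem 3.2 (main theorem).** *Let $\delta\le1/2$, $L=1\vee\lceil\frac12\log_2(n/d)\rceil$ and $\iota=\ln(n/\delta)$. Under Assumption 2, with probability at least $1-\delta$, LOFAV satisfies*
$$\mathrm{Reg}_n\lesssim d\left[L\left(\sqrt{\iota\sum_{t\le n}\sigma_t^2}+R\iota\right)+B\right]\ln\Big(2+\frac{nS}R\Big).$$

Since $\ln2\le\iota\lesssim\ln(2n)\ln(1/\delta)$, this implies
$$\mathrm{Reg}_n\lesssim d\sqrt{\Big(R^2+\sum_{t\le n}\sigma_t^2\Big)\ln^2(1/\delta)}+dB$$
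up to $\mathrm{polylog}(d,n,S,R)$ factors, which is the statement of Jun and Kim.

The regret analysis looks at the first level that down-weights the pulled arm. The preceding level certifies that the regret is $O(4^{-\ell})$ times the normalized width, while the potential $\sum_t g_{t,\ell}$ grows by exactly $4^{-\ell}$.

## 4 Related Work

**Variance-adaptive linear bandits.** Zhang et al. (2021) and Kim et al. (2022) obtained regret bounds that adapt to unknown variances. Zhao et al. (2023) attained the optimal order with an efficient algorithm, SAVE, which introduced the multi-level weights used here. SAVE follows Auer (2002) in acting at the first level where an uncertainty exceeds a threshold. We borrow that rule as an accounting device. LOSAN, LOFAV and their guarantees are due to Jun and Kim (2024), and we know of no other proof of the LOFAV bound.

**Identities for online regression.** Identity (1) is the one-step form of the regret equality on which Jun and Kim build; see also Azoury and Warmuth (2001) and Orabona (2019). Our proof of Theorem 2.1 is theirs, as are the comparison of $\hat V_t$ with the squared noise and the expansion of $K_t$. Bounding the squared error by a martingale plus squared noise terms goes back to Dani et al. (2008). The elliptical potential bound is standard (Abbasi-Yadkori et al., 2011).

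**Concentration of norms.** The hyperbolic cosine potential in Lemma C.3 is due to Pinelis (1994). The closest work to our use of it is Martinez-Taboada, Gonzalez and Ramdas (2025), who apply it to the self-normalized regression error with a compensator built from conditional moments. Martinez-Taboada and Ramdas (2024) prove empirical Bernstein bounds in smooth Banach spaces.

The ingredients of Lemma C.3 are known. They are comparison with collinear steps (see Orabona and Pál, 2016; Juškevičius and Šileikis, 2026), a relaxation of an inequality of Fan et al. (2015), and the method of mixtures (Robbins, 1970). What we add is the choice of $H_t$, the invariant (2), and the short width and regret arguments.

## 5 Conclusion

The guarantees of LOFAV and LOSAN follow from a rank-one identity and elementary scalar supermartingales. Two questions remain. First, $H_t$ controls $\hat\theta_t$ without any recursive radius, and it would be useful to compare the resulting ellipsoid with that of LOFAV numerically. Second, we do not know whether the factor $L$ in Theorem 3.2 is necessary.

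# Appendix

The main theorem uses only Appendices B and C.

## A Proofs for Semi-Adaptation

### A.1 Validity (Proof of Theorem 2.1)

Sum the last form of (1), use $E_0\le\lambda S^2$, and apply Lemma C.2 with $m=1$ and $\sigma=\sigma_0$. With probability at least $1-\delta$, this gives $E_t\le2\gamma_t$ for all $t$. ∎

### A.2 Width and Regret (Proof of Theorem 2.2)

We may assume $\delta<1/3$. Let $A_n=\sum_{t\le n}D_t^2\varepsilon_t^2$. We have $4\varepsilon_t^2\le5r_t^2+20\nu_t^2$ and $D_t^2\le1/2$, so (1) gives
$$\begin{aligned}A_n\le A_n+3E_n&=3E_0+\sum_{t\le n}\big(4D_t^2\varepsilon_t^2+6r_t\nu_t-3r_t^2\big)\\&\le3\sigma_0^2+20\sum_{t\le n}D_t^2\nu_t^2+\frac12\sum_{t\le n}\big(12r_t\nu_t-r_t^2\big).\end{aligned}$$
By Lemma C.2 with $m=6$, the last term is at most $36\sigma_0^2\ln(1/\delta)$ for all $n$, with probability at least $1-\delta$.

The middle sum vanishes if $\sigma_*=0$. Otherwise, for an independent standard Gaussian $G$,
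$$\mathbb E\big[e^{D_t^2\nu_t^2/(2\sigma_*^2)}\mid\mathcal F_{t-1}\big]=\mathbb E\big[e^{GD_t\nu_t/\sigma_*}\mid\mathcal F_{t-1}\big]\le\mathbb E_G\,e^{G^2D_t^2/2}=(1-D_t^2)^{-1/2}.$$
By Lemma C.1, the right side equals $e^{(\Lambda_t-\Lambda_{t-1})/2}$. Ville's inequality then gives $\sum_{t\le n}D_t^2\nu_t^2\le\sigma_*^2(\Lambda_n+2\ln(1/\delta))$ for all $n$, with probability at least $1-\delta$. On these two events,
$$\gamma_n\lesssim\sigma_*^2\Lambda_n+\sigma_0^2\ln(1/\delta).$$

Now also assume the event of Theorem 2.1, and let $t\le n$. If $w_t=1$, optimism gives $\mathrm{reg}_t\le2\sqrt{2\gamma_{t-1}}\|x_t\|_{\Sigma_{t-1}^{-1}}\le\sqrt{8\gamma_ng_t}$. If $w_t<1$, then $g_t=1$ and $\mathrm{reg}_t\le2Bg_t$. Cauchy–Schwarz and Lemma C.1 yield
$$\mathrm{Reg}_n\le4\sqrt{n\gamma_n\Lambda_n}+4B\Lambda_n .$$
The theorem follows because $\Lambda_n\le d\kappa_n$. ∎

## B Proofs for Full Adaptation

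Dividing $y_t$, $\theta^*$, $S$ and $R$ by $R$ divides each $\beta_t$ by $R^2$ and leaves the weights and chosen arms unchanged. We therefore take $R=1$, so that $E_0\le2\beta_0=\rho^2$.

For a fixed level, define the nondecreasing sequences
$$V_t=\sum_{s\le t}\nu_s^2,\qquad b_t=\sqrt{\bar\beta_t/\beta_0}\ge1,\qquad c_t=\sqrt{2\hat V_t\xi_t}+\xi_t .$$
For $t\ge1$, the definitions give
$$\hat V_t\ge1+\sum_{s\le t}\varepsilon_s^2,\qquad \xi_t\ge\ln(8L/\delta)>2,\qquad b_{t-1}\le2^{k_t}\le2b_{t-1}.$$
With $W_t=b_{t-1}\sqrt{2\hat V_t\xi_t}+2^{k_t}\xi_t$, the radius becomes
$$2\beta_t=2J_t(\hat\theta_t)-2K_t(\bar\theta_t)+\rho^2+\sum_{s\le t}D_s^2\varepsilon_s^2+2\rho^2W_t,\qquad b_{t-1}c_t\le W_t\le2b_{t-1}c_t. \tag{3}$$

### B.1 Validity (Proof of Theorem 3.1)

**The scalar process.** Fix a level. By AM–GM, $\varepsilon_t^2/(1+g_t)\ge2\varepsilon_t\nu_t-(1+g_t)\nu_t^2$. Since $g_t\le\rho^2$, identity (1) gives $E_t-E_{t-1}\le2r_t\nu_t+\rho^2\nu_t^2$. We can therefore define $H_t\ge0$ by
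$$\rho^2H_t^2=\rho^2(1+V_t)+2\sum_{s\le t}r_s\nu_s\;\ge\;E_t .$$
By Cauchy–Schwarz, $|r_t|\le\sqrt{g_tE_{t-1}}\le\rho^2H_{t-1}$. Hence $r_t=\rho^2u_tH_{t-1}$ for some predictable $u_t\in[-1,1]$, and
$$H_0=1,\qquad H_t^2=H_{t-1}^2+2u_tH_{t-1}\nu_t+\nu_t^2. \tag{4}$$

Apply Lemma C.3 with $\delta'=\delta/(3L)$. Apply Lemma C.2 with $m=\sigma=1$ and $\delta'=\delta/(2L)$, noting that $2r_s\nu_s-r_s^2=\nu_s^2-\varepsilon_s^2$. With probability at least $1-5\delta/(6L)$, for all $t\ge1$,
$$V_t\le\hat V_t\quad\text{and}\quad H_t+1\le\sqrt{2V_t\zeta_t}+\zeta_t,\qquad\text{where }\zeta_t=\ln\frac{69L\sqrt{t+1}}\delta. \tag{5}$$

**The slack in the radius.** Expand the quadratics $K_t$ and $J_t$ at their minimizers, and sum (1):
$$2K_t(\theta^*)-2K_t(\bar\theta_t)=\|\theta^*-\bar\theta_t\|^2_{\bar\Sigma_t},$$
$$2K_t(\theta^*)-2J_t(\hat\theta_t)=E_t+\sum_{s\le t}r_s^2=E_0+\sum_{s\le t}\big(D_s^2\varepsilon_s^2+2r_s\nu_s\big).$$
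Substituting these into (3) gives
$$2\beta_t-\|\theta^*-\bar\theta_t\|^2_{\bar\Sigma_t}=\rho^2-E_0+2\rho^2W_t-2\sum_{s\le t}r_s\nu_s\ge\rho^2\big(2b_{t-1}c_t+1+V_t-H_t^2\big). \tag{6}$$

**The induction.** Assume (5). At time $0$, we have $b_0=H_0=1$ and $\theta^*$ lies in the ellipsoid. Suppose $b_{t-1}\ge H_{t-1}$. By (4),
$$H_t\le b_{t-1}+|\nu_t|\le2^{k_t}+1 .$$
We claim that $c_t\ge H_t+1$.

- If $k_t=1$, then $\xi_t>2$ and $\hat V_t\ge1$ give $c_t>4\ge H_t+1$.
- If $k_t=2$, then $\xi_t\ge\ln41>3.5$ gives $c_t>\sqrt7+3.5>6\ge H_t+1$.
- If $k_t\ge3$, then $\xi_t\ge\zeta_t$ because $6.8\sqrt\pi\cdot3\ln^24>69$, and (5) gives the claim.

It follows that
$$2b_{t-1}c_t\ge2(H_t-|\nu_t|)(H_t+|\nu_t|)=2H_t^2-2\nu_t^2\ge2H_t^2-1-V_t .$$
Inserting this into (6) proves (2). Thus $\theta^*$ lies in the ellipsoid at time $t$. Also $b_t^2\ge2\beta_t/\rho^2\ge H_t^2$, which closes the induction. A union bound over the $L$ levels finishes the proof. ∎

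### B.2 The Confidence Width

The choice of $L$ in Theorem 3.2 ensures $n/d\le4^L\le4n$, and in particular $L\le n$.

**Lemma B.1.** *In the setting of Theorem 3.2, with probability at least $1-\delta/6$,*
$$\Gamma:=\max_\ell b_{n,\ell}\lesssim\sqrt{\iota\sum_{t\le n}\sigma_t^2}+\iota .$$

*Proof.* Fix a level. We have $J_t(\hat\theta_t)\le K_t(\bar\theta_t)$ and $D_s^2\le\rho^2$. So for $1\le t\le n$, equation (3) gives
$$\beta_t/\beta_0\le\hat V_t+4b_{t-1}c_t\le c_n^2+4b_nc_n .$$
The right side also exceeds $\beta_0/\beta_0=1$. Hence $b_n^2\le c_n^2+4b_nc_n$, which forces $b_n\le5c_n$.

Summing the first form of (1) and using $E_n\ge0$ gives $\sum_{t\le n}\varepsilon_t^2\le2(1+V_n)$. Therefore $\hat V_n\le2+2\sum_{t\le n}\eta_t^2+2\xi_n$, and
$$b_n\lesssim\sqrt{\xi_n\sum_{t\le n}\eta_t^2}+\xi_n. \tag{7}$$
In particular, $k_n\ln^2(1+k_n)\lesssim2^{k_n}\le2b_n\lesssim\sqrt n\,\xi_n$. The definition of $\xi_n$ now yields
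$$e^{\xi_n}\lesssim nL\,\xi_n/\delta\le n^2e^{\xi_n/2}/\delta,$$
so $\xi_n\lesssim\iota$. Everything so far holds on every sample path and at every level.

Finally, $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E[e^{\eta_t^2}\mid\mathcal F_{t-1}]\le e^{2\sigma_t^2}$. By Ville's inequality, with probability at least $1-\delta/6$,
$$\sum_{t\le n}\eta_t^2\le2\sum_{t\le n}\sigma_t^2+\ln(6/\delta).$$
Insert this and $\xi_n\lesssim\iota$ into (7). ∎

### B.3 Regret (Proof of Theorem 3.2)

With probability at least $1-\delta$, the events of Theorem 3.1 and Lemma B.1 both hold. Fix $t\le n$. For either index, optimism and $\bar\Sigma_{t-1,\ell}\succeq\Sigma_{t-1,\ell}$ give, at every level $\ell$,
$$\mathrm{reg}_t\le U_t(x_t)-\langle x_t,\theta^*\rangle\le2\sqrt{2\beta_{t-1,\ell}}\,\|x_t\|_{\bar\Sigma^{-1}_{t-1,\ell}}\le2\Gamma\,2^{-\ell}\|x_t\|_{\Sigma^{-1}_{t-1,\ell}} .$$
Thus $w_{t,\ell}=1$ implies $\mathrm{reg}_t\le2\Gamma4^{-\ell}$, while $w_{t,\ell}<1$ implies $g_{t,\ell}=4^{-\ell}$. Consider the smallest $\ell$ with $w_{t,\ell}<1$.

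- If there is none, then $\mathrm{reg}_t\le2\Gamma4^{-L}\le2\Gamma d/n$.
- If $\ell=1$, then $\mathrm{reg}_t\le2B=8Bg_{t,1}$.
- If $\ell\ge2$, then $\mathrm{reg}_t\le2\Gamma4^{-(\ell-1)}=8\Gamma g_{t,\ell}$.

In every case,
$$\mathrm{reg}_t\le\frac{2\Gamma d}n+8Bg_{t,1}+8\Gamma\sum_{\ell=2}^Lg_{t,\ell}.$$
Since $1/\lambda_\ell\le4nS^2$, Lemma C.1 gives $\sum_{t\le n}g_{t,\ell}\le2d\ln(1+4n^2S^2)$ at each level. Summing over $t$,
$$\mathrm{Reg}_n\lesssim d\,(L\Gamma+B)\ln(2+nS).$$
Apply Lemma B.1 and undo the scaling by $R$. ∎

## C Auxiliary Lemmas

**Lemma C.1.** *Identity (1) holds. Moreover,*
$$1-D_t^2=\frac1{1+g_t}=\frac{\det\Sigma_{t-1}}{\det\Sigma_t},\qquad D_t^2\le\rho^2\wedge\frac12,\qquad\frac12\sum_{t\le n}g_t\le\Lambda_n\le d\ln\Big(1+\frac n{d\lambda}\Big).$$

*Proof.* The two equalities follow from $\det(A\pm zz^\top)=(1\pm z^\top A^{-1}z)\det A$. They give $D_t^2=g_t/(1+g_t)$ and $\Lambda_n=\sum_{t\le n}\ln(1+g_t)$. Now use $g_t\le\rho^2\le1$ and $\ln(1+g)\ge g/2$ on $[0,1]$. The upper bound on $\Lambda_n$ is AM–GM for the eigenvalues of $\Sigma_n$, whose trace is at most $d\lambda+n$.

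The normal equations give $\hat\theta_t=\hat\theta_{t-1}+\varepsilon_t\Sigma_t^{-1}z_t$. Expanding the squared $\Sigma_t$-norm of $\hat\theta_t-\theta^*$ gives
$$E_t=(E_{t-1}+r_t^2)+2r_t\varepsilon_t+D_t^2\varepsilon_t^2 .$$
Both forms of (1) follow, because $r_t^2+2r_t\varepsilon_t=\nu_t^2-\varepsilon_t^2=2r_t\nu_t-r_t^2$. ∎

**Lemma C.2.** *Let $m,\sigma>0$ and $\delta'\in(0,1)$. If each $\eta_t$ is conditionally $\sigma^2$-sub-Gaussian, then with probability at least $1-\delta'$,*
$$\sum_{s\le t}(2mr_s\nu_s-r_s^2)\le2m^2\sigma^2\ln(1/\delta')\quad\text{for all }t .$$

*Proof.* Since $w_s\le1$ is predictable, $\nu_s$ is also conditionally $\sigma^2$-sub-Gaussian. With $a_s=r_s/(m\sigma^2)$, the process $\exp\sum_{s\le t}(a_s\nu_s-a_s^2\sigma^2/2)$ is therefore a supermartingale. Apply Ville's inequality. ∎

**Lemma C.3.** *Let $\nu_t\in[-1,1]$ be martingale differences and $V_t=\sum_{s\le t}\nu_s^2$. Let $H_t\ge0$ satisfy (4) with predictable $u_t\in[-1,1]$. For $\delta'\in(0,1)$, put $\zeta_t=\ln(23\sqrt{t+1}/\delta')$. With probability at least $1-\delta'$,*
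$$H_t+1\le\sqrt{2V_t\zeta_t}+\zeta_t\quad\text{for all }t\ge1 .$$

*Proof.* Fix $a\in[0,1)$ and let $\psi(a)=a^2/(2(1-a))$. For $|y|\le a$, the power series of the logarithm gives $y-\ln(1+y)\le y^2/(2(1-a))$. Hence
$$e^{\pm a\nu_t-\psi(a)\nu_t^2}\le1\pm a\nu_t. \tag{8}$$
By (4), $H_t^2$ is the average of $(H_{t-1}\pm\nu_t)^2$ with weights $(1\pm u_t)/2$. The map $q\mapsto\cosh(a\sqrt q)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Therefore
$$\cosh(aH_t)\le\sum_\pm\frac{1\pm u_t}2\cosh(aH_{t-1}\pm a\nu_t)=Pe^{a\nu_t}+Qe^{-a\nu_t},$$
where $P,Q\ge0$ are predictable and $P+Q=\cosh(aH_{t-1})$. By (8), $\cosh(aH_t)e^{-\psi(a)V_t}$ is a supermartingale. So is the mixture
$$M_t=\int_0^12e^a\cosh(aH_t)\,e^{-\psi(a)V_t}\,dp,\qquad a=1-p^2,$$
which starts at $M_0=\int_0^1(1+e^{2-2p^2})\,dp\le1+e^2\sqrt{\pi/8}<5.7$.

Suppose the conclusion fails at time $t$. With $\alpha=\sqrt{\zeta_t}>1$ and $v=\sqrt{V_t/2}$, this means $H_t+1>\alpha^2+2\alpha v$. The integrand of $M_t$ is then at least
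$$\exp\Big(a(\alpha^2+2\alpha v)-\frac{a^2v^2}{p^2}\Big)=e^{\alpha^2-\phi(p)^2},\qquad\phi(p)=\alpha p-\frac{av}p=(\alpha+v)p-\frac vp .$$
The function $\phi$ increases on $(0,1]$ from $\phi(0+)\le0$ to $\phi(1)=\alpha>1$. Equation (4) gives $H_t\le t+1$. So wherever $\phi\ge0$,
$$\phi'(p)=\alpha+v+\frac v{p^2}\le2(\alpha+v)\le2\sqrt{H_t+1+V_t/2}\le\sqrt{6t+8}\le\sqrt{7(t+1)} .$$
Substituting $y=\phi(p)$ and using $\int_0^1e^{-y^2}dy\ge2/3$, we obtain
$$M_t\ge\frac{e^{\zeta_t}}{\sqrt{7(t+1)}}\cdot\frac23=\frac{46}{3\sqrt7\,\delta'}>\frac{5.7}{\delta'}>\frac{M_0}{\delta'} .$$
By Ville's inequality, the probability that this happens for some $t$ is at most $\delta'$. ∎
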